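# ON THE LIMITING VARIANCE CONSTANT OF THE KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading term of the variance of the kernel regression estimate at $x\in R^d$ contains a factor $\rho_h(x)$ which depends on the kernel, the bandwidth $h$ and the distribution $\mu$ of the regressor. Its possible limits as $h\to0$ are determined with no assumption on $\mu$. The kernel is radial, piecewise smooth and rapidly decreasing. It is positive and continuous inside its support, which is a ball or $R^d$, and may have a small jump at the edge; one value of the radius is excluded. For almost all $(\mu)$ $x$, the limit either does not exist or is one of $d+1$ explicit numbers, corresponding to the dimensions $0,\ldots,d$. Where it exists, $\mu$ is asymptotically flat at almost all scales. If the $d+1$ numbers are distinct, the local dimension of $\mu$ is then the corresponding integer. The proof rests on a rigidity theorem for recurrent measures whose ball masses are analytic in the radius.

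*Key words and phrases:* Kernel regression estimate, asymptotic variance, distribution-free properties, singular design, local dimension, analytic wave front set.

## 1. Introduction

Consider independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a random pair $(X,Y)$ in $R^d\times R$, and write $\mu$ for the law of $X$. The estimate of $m(x)=E\{Y\mid X=x\}$ due to Nadaraya (1964) and Watson (1964) is

$$\hat m(x)=\sum_{i=1}^nY_iK\Big(\frac{x-X_i}{h}\Big)\Big/\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad 0/0=0 .$$

For suitable kernels it is consistent at almost all $(\mu)$ points, whatever $\mu$ may be (Devroye (1981), Greblicki *et al.* (1984)).

Pawlak (1991) expanded its mean and variance in the same generality. Let $S_{x,t}$ be the open ball with center $x$ and radius $t$, let $\alpha$ be the radius of the ball of unit volume, and let $\sigma^2(x)=\operatorname{var}\{Y\mid X=x\}$. To first order, the variance is $\sigma^2(x)\rho_h(x)/n\mu(S_{x,\alpha h})$, where

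$$\rho_h(x)=\mu(S_{x,\alpha h})\,EK^2\Big(\frac{x-X}{h}\Big)\Big/E^2K\Big(\frac{x-X}{h}\Big).$$

His general limit theorems assume that $\rho_h(x)$ converges as $h\to0$. He evaluated the limit for absolutely continuous and atomic distributions, and pointed out the difficulty of finding it for other $\mu$.

Later authors have also secured convergence by assumption. Ferraty *et al.* (2007) suppose that $\mu(S_{x,th})/\mu(S_{x,h})$ has a limit for each $t\le1$. Schafgans and Zinde-Walsh (2026) prove self-normalized asymptotic normality for singular regressors, including fractal ones. To obtain a limiting variance, they assume that the two normalized kernel moments converge separately.

We ask the converse question: what does the mere existence of $\lim\rho_h(x)$ imply about its value and about $\mu$? One might expect a continuum of values, one for each fractal dimension. For the radial kernels of Section 2, which include the usual Epanechnikov, triangular, biweight and Gaussian kernels, we show that only the values of the integer dimensions occur outside a $\mu$-null set. Convergence also forces $\mu$ to resemble Lebesgue measure on a subspace at almost all scales.

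The closest results belong to geometric measure theory. If $t^{-s}\mu(S_{x,t})$ has a positive finite limit almost everywhere, then $s$ is an integer (Marstrand (1964)) and $\mu$ is rectifiable (Preiss (1987)). Kirchheim and Preiss (2002) studied measures whose ball masses do not depend on the center. Tolsa and Toro (2015) and Jaye *et al.* (2018) treated conditions involving smooth kernels. In these works the limiting measures satisfy identities which are linear in the measure. Our hypothesis yields one quadratic equation linking three different averages, and we do not solve it. We show that its solutions are analytic in the radius, and then that analyticity, together with recurrence under magnification, forces flatness.

## 2. Preliminaries

All norms are Euclidean, and $c,C$ denote positive constants. We consider kernels

$$K(u)=H(\|u\|)+\varepsilon I_{\{\|u\|<r\}},\qquad 0\le\varepsilon\le1,\quad 0<r\le\infty,\quad r\ne\alpha, \tag{2.1}$$

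where $\varepsilon=0$ if $r=\infty$, and where $H$ satisfies the following conditions.

(2.2) $H$ is continuous, positive on $[0,r)$ and zero on $[r,\infty)$.

(2.3) $[0,\infty)$ is a finite union of closed intervals on each of which $H$ is $C^2$, and $H,H',H''$ decrease faster than any power at infinity.

No monotonicity is required. For a measure $\nu$ of polynomial growth with $0\in\operatorname{supp}\nu$, put

$$F(t)=\nu(S_{0,t}),\qquad A(t)=\int K(y/t)\,\nu(dy),\qquad B(t)=\int K^2(y/t)\,\nu(dy),$$

and $R(\nu,t)=F(\alpha t)B(t)/A^2(t)$. These functions are left-continuous in $t$.

Let $\nu_{y,t}$ be the measure $\nu(y+t\,\cdot)$, normalized so that $\psi(u)=(1-\|u\|)_+$ has integral one. Then $\rho_h(x)=R(\mu_{x,h},1)$. Radon measures carry the vague topology, with a fixed metric. We call $x\in\operatorname{supp}\mu$ a *doubling point* if $\sup_{t>0}\mu(S_{x,2t})/\mu(S_{x,t})<\infty$.

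**LEMMA 2.1.** *Let (2.1)–(2.3) hold. The constants below depend only on $H$, $d$ and the given $L$ or $D$.*

(a) *If $1/L\le R(\nu,t)\le L$ for $t<t_0\le\infty$, then $F(2t)\le CF(t)$ for $t<ct_0$.*

(b) *If $F(2t)\le DF(t)$ for all $t$, then $A/F$ and $B/F$ lie between $c$ and $C$.*

(c) *There is $L_0$ such that, for every $\mu$ and almost all $(\mu)$ $x$, we have $1/L_0\le\rho_h(x)\le L_0$ for some arbitrarily small $h$.*

PROOF. (a) If $r<\alpha$, Schwarz's inequality gives $A^2(t)\le F(rt)B(t)$, so $F(\alpha t)\le LF(rt)$. If $r>\alpha$, fix $\alpha'\in(\alpha,r)$. From $B\le CA$ and $A(t)\ge cF(\alpha't)$ we get $F(\alpha't)\le CF(\alpha t)$. In both cases we iterate.

(b) Fix $\kappa\le\alpha$ such that $K\ge H(0)/2$ on $S_{0,\kappa}$. For every $N$, both $A(t)$ and $B(t)$ lie between

$$cF(\kappa t)\qquad\text{and}\qquad C_N\sum_{j\ge0}2^{-jN}F(2^jt). \tag{2.4}$$

Take $2^N>D$.

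(c) Let $F(t)=\mu(S_{x,t})$. For almost all $(\mu)$ $x$ we have $F(t)\ge c(x)t^d$ for $t\le1$ (Wheeden and Zygmund (1977), Corollary 10.50). Hence $F(t)/t^{d+1}\to\infty$ as $t\to0$. Choose $t\ge s$ at which this ratio is at least half its supremum over $[s,\infty)$, and let $s\to0$. This gives arbitrarily small $t$ with $F(Tt)\le2T^{d+1}F(t)$ for all $T\ge1$. Take $h=t/\kappa$ and use (2.4). ∎

Let $x$ be a doubling point. The closure $\mathcal C_x$ of $\{\mu_{x,h}:h>0\}$ is compact, and its members are doubling at the origin with a common constant. A *limit distribution* at $x$ is a weak limit point, as $T\to\infty$, of

$$T^{-1}\int_0^T\delta_{\mu_{x,e^{-u}}}\,du .$$

It is a probability measure on $\mathcal C_x$, invariant under the dilations $\nu\mapsto\nu_{0,t}$.

Call a measure $\nu=\nu_{0,1}$ with $0\in\operatorname{supp}\nu$ *recurrent* if, for almost all $(\nu)$ $y$ and every neighborhood $\mathcal U$ of $\nu$, the set $\{u>0:\nu_{y,e^{-u}}\in\mathcal U\}$ has positive lower density. The next lemma is due to Hochman (2010); see also Käenmäki *et al.* (2015).

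**LEMMA 2.2.** *For almost all $(\mu)$ doubling points $x$, every limit distribution $P$ at $x$ has the following properties.*

(a) *If $P(\mathcal A)=1$, then for almost all $(P)$ $\nu$ we have $\nu_{y,1}\in\mathcal A$ for almost all $(\nu)$ $y$.*

(b) *Almost all $(P)$ $\nu$ are recurrent.*

PROOF. Part (a) is the quasi-Palm property given by Hochman's Theorem 1.7. He restricts measures to a cube and normalizes them there. This makes no difference: by dilation invariance the boundary of the cube is almost surely null, and $P$ is determined by its restriction.

Part (b) follows from his Theorems 1.3 and 1.6, or directly as follows. By the ergodic theorem, for $\nu$ in a set $\mathcal A$ of full measure, the forward and backward time averages of $\delta_{\nu_{0,e^{-u}}}$ have a common limit $Q_\nu$, and $\nu\in\operatorname{supp}Q_\nu$. By compactness of $\mathcal C_x$, the distance between $\nu_{y,t}=(\nu_{0,t})_{y/t,1}$ and $\nu_{0,t}$ tends to zero as $t\to\infty$. So $Q_{\nu_{y,1}}=Q_\nu$ whenever $\nu$ and $\nu_{y,1}$ are in $\mathcal A$. Now apply (a). ∎

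We need three facts about the analytic wave front set. They can be found in Sjöstrand (1982) and Hörmander ((1990), Sections 8.4 and 9.6); Dos Santos Ferreira *et al.* ((2009), Section 1.2) give a short account. Write $WF_y\subset R^k\setminus\{0\}$ for the fiber over $y$ of the analytic wave front set of $\nu$. For $\operatorname{Re}\tau>0$ and $\lambda\ge1$, put

$$I_\tau(y_1,\xi)=\int\exp\{-\lambda\tau\|y-y_1\|^2-i\lambda\xi\cdot y\}\,\nu(dy).$$

**LEMMA 2.3.** *Let $\nu$ be a measure of polynomial growth on $R^k$.*

(a) *$\xi_0\notin WF_{y_0}$ if and only if there are $c,C$ such that $|I_{1/2}(y_1,\xi)|\le Ce^{-c\lambda}$ for all $\lambda\ge1$ and all $(y_1,\xi)$ in a neighborhood of $(y_0,\xi_0)$.*

(b) *The wave front set is closed, and its fibers are invariant under multiplication by nonzero reals. $WF_y$ is empty if and only if $\nu$ has a real analytic density near $y$.*

(c) (Kashiwara's watermelon theorem) *Let $y$ be a point of $\operatorname{supp}\nu$ nearest to some $p\notin\operatorname{supp}\nu$. If $\xi\in WF_y$, then every nonzero vector $\xi+t(p-y)$, $t\in R$, is in $WF_y$.*

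Finally, let $u\not\equiv-\infty$ be plurisubharmonic on $\mathbb C^k$. The function $M(x,t)=\max_{\|z-x\|\le t}u(z)$ is convex in $\log t$ and decreases to $u(x)$ as $t\downarrow0$. Its right derivative $N(x,t)$ with respect to $\log t$ is nonnegative and nondecreasing. The following lemma is in the spirit of the simplex lemma of Logunov (2018).

**LEMMA 2.4.** *For every $\delta>0$ there is $\eta=\eta(k,\delta)\in(0,1)$ such that, for every such $u$, every $x_0\in R^k$ and $t>0$, the points $x\in R^k\cap S_{x_0,t}$ with*

$$N(x,\eta t)>(1-\eta)N(x,t/\eta) \tag{2.5}$$

*all lie within distance $\delta t$ of one affine hyperplane.*

PROOF. We may take $x_0=0$ and $t=1$. Suppose that, for each $j\ge2$, the assertion fails for $\eta=1/j$ and a function $u_j$. Then there are points $x_j^0,\ldots,x_j^k$ of the unit ball satisfying (2.5), each at distance at least $\delta$ from the affine span of its predecessors. Along a subsequence they converge to affinely independent points $x^0,\ldots,x^k$. After relabeling, $N_j=N(x_j^0,j)$ is the least of the positive numbers $N(x_j^i,j)$.

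Put $v_j=(u_j-M(x_j^0,1))/N_j$. Its maximum on the closed unit ball about $x_j^0$ is zero, and $v_j(z)\le\log^+\|z-x_j^0\|$ for $\|z-x_j^0\|\le j$. Hence a subsequence converges in $L^1_{loc}$ to a plurisubharmonic $v\not\equiv-\infty$ (Hörmander (1990), Theorem 4.1.9). For $1/j\le\|z-x_j^i\|\le T\le j-2$, convexity and (2.5) give

$$v_j(z)\le\log(T+2)-(1-1/j)\log(T/\|z-x_j^i\|).$$

Letting $j\to\infty$ and then $T\to\infty$, we get $v(z)\le\log\|z-x^i\|$ for each $i$.

Thus $\zeta\mapsto v(x^i+\zeta(z-x^i))-\log|\zeta|$ is subharmonic and bounded above on $\mathbb C\setminus\{0\}$, and so is constant. That is, dilation by $\zeta$ about $x^i$ adds $\log|\zeta|$ to $v$. Composing it with dilation by $1/\zeta$ about $x^0$, we see that $v$ is invariant under translation by complex multiples of $x^i-x^0$. These vectors span $\mathbb C^k$, so $v$ is a finite constant. This contradicts $v(z)\le\log\|z-x^0\|$. ∎

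## 3. Main results

A measure is *$k$-flat* if it is a positive multiple of Lebesgue measure on a $k$-dimensional linear subspace; for $k=0$ this means a point mass at the origin. Write $K(u)=\bar H(\|u\|)$. For a $k$-flat measure, $R(\nu,t)$ equals

$$\rho^{(0)}=1,\qquad \rho^{(k)}=\frac{\alpha^k\int_0^\infty\bar H^2(t)t^{k-1}dt}{k\big(\int_0^\infty\bar H(t)t^{k-1}dt\big)^2},\qquad k=1,\ldots,d .$$

In particular, $\rho^{(d)}=\int K^2/(\int K)^2$ is the classical constant. Let $J(\rho)=\{k:\rho^{(k)}=\rho\}$.

**THEOREM 3.1.** *Let (2.1)–(2.3) hold with $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $H$ and $d$. For every probability measure $\mu$ and almost all $(\mu)$ $x\in R^d$, if $\rho_h(x)\to\rho\in[0,\infty]$ as $h\to0$, then $x$ is a doubling point and*

$$\rho\in\{\rho^{(0)},\rho^{(1)},\ldots,\rho^{(d)}\}.$$

*Moreover, all limit points of $\log\mu(S_{x,h})/\log h$ as $h\to0$ lie between $\min J(\rho)$ and $\max J(\rho)$.*

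Every value $\rho^{(k)}$ occurs, as the uniform distribution on a $k$-dimensional cube shows.

A slightly weaker mode of convergence admits an exact characterization. Say that $g(h)\to0$ *at almost all scales* if $\{u>0:|g(e^{-u})|>\gamma\}$ has density zero for every $\gamma>0$. Let $\mathcal F_\rho$ be the compact set of normalized $k$-flat measures with $k\in J(\rho)$. The distance to the empty set is taken to be infinite.

**THEOREM 3.2.** *Let $K$ be as in Theorem 3.1. For almost all $(\mu)$ doubling points $x$ and every real $\rho$, the following are equivalent:*

(a) *$\rho_h(x)-\rho\to0$ at almost all scales;*

(b) *$\operatorname{dist}(\mu_{x,h},\mathcal F_\rho)\to0$ at almost all scales.*

Both theorems come from a result in which no kernel appears. Say that $\nu$ has *analytic ball masses* if there are $D,\theta>0$ such that, for all $y\in\operatorname{supp}\nu$ and $t>0$,

(3.1) $\nu(S_{y,2t})\le D\nu(S_{y,t})$;

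(3.2) $v\mapsto\nu(S_{y,te^v})$ extends holomorphically to $|v|<\theta$, with modulus at most $D\nu(S_{y,t})$.

**THEOREM 3.3.** *A recurrent measure on $R^d$ with analytic ball masses is $k$-flat for some $k$.*

The proofs are given in Section 4.

*Remark 1.* For $\varepsilon>0$, the kernels (2.1) satisfy the condition $c_1I_{S_{0,r}}\le K\le c_2I_{S_{0,r}}$ of Pawlak (1991), with open balls in place of closed ones. Large jumps and nonradial kernels are not covered by our proof. When $\varepsilon=0$, the restriction $r\ne\alpha$ serves only to obtain doubling, so Theorem 3.2 holds without it.

*Remark 2.* Ordinary convergence of $\rho_h(x)$ gives flatness at almost all scales. We do not prove that it gives flatness at all small scales.

The limit of $\log\mu(S_{x,h})/\log h$, when it exists, is the *local dimension* of $\mu$ at $x$. Theorem 3.1 immediately yields

**COROLLARY 3.1.** *Let $K$ be as in Theorem 3.1, and let $\rho^{(0)},\ldots,\rho^{(d)}$ be distinct. For almost all $(\mu)$ $x$ at which $\rho_h(x)$ converges, the local dimension exists and is an integer $k$, and the limit is $\rho^{(k)}$.*

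For example, the Epanechnikov kernel $K(u)=(1-\|u\|^2)_+$ has

$$\rho^{(k)}=2\alpha^k(k+2)/(k+4).$$

Here $\alpha=1/2$ for $d=1$, and $\alpha$ is transcendental for $d\ge2$. So $r\ne\alpha$ and the values are distinct in every dimension. On the line the only possible limits are $1$ and $3/5$. If $\mu$ has a noninteger local dimension almost everywhere, as the Cantor distribution does, then $\rho_h(x)$ diverges almost everywhere.

We turn to limit laws. Put

$$m_h(x)=E\Big\{YK\Big(\frac{x-X}{h}\Big)\Big\}\Big/EK\Big(\frac{x-X}{h}\Big),\qquad T_n(x)=(n\mu(S_{x,\alpha h}))^{1/2}(\hat m(x)-m_h(x)).$$

**COROLLARY 3.2.** *Let $K$ be as in Theorem 3.1. Let $E|Y|^p<\infty$ for some $p>2$, and let $h=h(n)\to0$ and $nh^d\to\infty$.*

(a) *For almost all $(\mu)$ $x$ at which $\lim_{h\to0}\rho_h(x)$ exists, $T_n(x)\to N(0,\sigma^2(x)\rho^{(k)})$ in distribution, for some $k\in\{0,\ldots,d\}$.*

(b) *Let, in addition, $\varepsilon=0$ and $h(n+1)/h(n)\to1$. For almost all $(\mu)$ doubling points at which $\sigma^2(x)>0$ and $\lim_{h\to0}\rho_h(x)$ does not exist, $T_n(x)$ has no limit distribution.*

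Thus, for the Cantor design, the Epanechnikov kernel and $h=n^{-\beta}$, $0<\beta<1$, even normalization by the exact expected number of local observations gives no limit law at almost any point where $\sigma^2(x)>0$.

## 4. Proofs

We first show that the limiting equation has analytic solutions. The idea that solutions of an analytic delay equation on the whole line are analytic goes back to Nussbaum (1973).

**LEMMA 4.1.** *There is $\varepsilon_0=\varepsilon_0(H,d)>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\nu$ be a nonzero measure of polynomial growth with $R(\nu_{y,1},t)=\rho\in(0,\infty)$ for all $y\in\operatorname{supp}\nu$ and $t>0$. Then $\nu$ has analytic ball masses.*

PROOF. Lemma 2.1(a) gives (3.1). If $r<\infty$, Lemma 2.1(c), applied to the normalized restriction of $\nu$ to a ball, shows that $1/L_0\le\rho\le L_0$. In that case $D$ and all constants below depend only on $H$ and $d$. If $r=\infty$, the terms containing $\varepsilon$ are absent and the constants may also depend on $\rho$. By translation, it suffices to prove (3.2) for $y=0\in\operatorname{supp}\nu$.

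Let $\mathcal B$ be the Banach space of complex Borel functions on $(0,\infty)$ with finite norm $\|g\|=\sup|g|/F$. Write $g^v(t)=g(te^v)$. Put $H_1=H$, $H_2=H^2+2\varepsilon H$, and

$$A_i(t)=\int H_i(\|y\|/t)\,\nu(dy),\qquad L_ig(t)=\int_{(0,\infty)}g(ts)\,d(sH_i'(s)).$$

By Lemma 2.1(b), $cF\le A_i\le CF$. By (2.3) and doubling, $L_1$ and $L_2$ are bounded operators on $\mathcal B$. Fubini's theorem gives, pointwise in $t$,

$$A_i^v-A_i=\int_0^vL_iF^w\,dw. \tag{4.1}$$

In particular, $v\mapsto A_i^v$ is Lipschitz in $\mathcal B$ near $v=0$. The hypothesis says that $F^v=\Theta(A_1^v,A_2^v,F^v)$ for all real $v$, where

$$\Theta(p,q,g)(t)=\rho\,\frac{[p(t/\alpha)+\varepsilon g(rt/\alpha)]^2}{q(t/\alpha)+\varepsilon^2g(rt/\alpha)}.$$

Choose $b>0$ with $A_2\ge3bF$, and let $\mathcal O=\{(p,q):\|p-A_1\|<b,\ \|q-A_2\|<b\}$. Suppose that $(p,q)\in\mathcal O$ and $\varepsilon|g(rt)|\le bF(t)$ for all $t$. Then the denominator has modulus at least $bF(t/\alpha)$. Hence $\|\Theta\|\le C_0$, and $\Theta$ is Lipschitz in $g$ with constant $C\varepsilon$.

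Put $C_1=\max(C_0,D)$. If $\varepsilon_0$ is small enough, then $\Theta(p,q,\cdot)$ maps the ball $\|g\|\le C_1$ into itself with Lipschitz constant at most $1/2$. Its fixed point $\Xi(p,q)$ is a uniform limit of holomorphic iterates. So $\Xi$ is holomorphic on $\mathcal O$ and bounded by $C_1$.

For small real $v$, we have $Z(v)=(A_1^v,A_2^v)\in\mathcal O$ and $\|F^v\|\le D$. Therefore $F^v=\Xi(Z(v))$, and (4.1) becomes the ordinary differential equation

$$Z'=(L_1\Xi(Z),L_2\Xi(Z))$$

in $\mathcal B^2$. Its right side is holomorphic and bounded on $\mathcal O$. Picard iteration gives a holomorphic solution with values in $\mathcal O$ on a disc $|v|<\theta$ of fixed radius. By uniqueness it agrees with $Z$ for real $v$. Evaluating $\Xi(Z(v))$ at $t$ proves (3.2), after enlarging $D$. ∎

In the next two lemmas, $\nu$ is a recurrent measure on $R^k$, $k\ge1$, with analytic ball masses, and its support $\Sigma$ spans $R^k$. By (3.1), vague convergence of measures $\nu_{y_i,t_i}$, $y_i\in\Sigma$, implies locally uniform convergence of the distance functions of their supports.

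**LEMMA 4.2.** *If $u\not\equiv-\infty$ is plurisubharmonic on $\mathbb C^k$, then $u>-\infty$ almost everywhere $(\nu)$.*

PROOF. No nonempty relatively open subset of $\Sigma$ lies in a hyperplane, for otherwise recurrence at one of its points would put all of $\Sigma$ in a hyperplane. By compactness and the convergence of supports, there are $\delta\in(0,1/6)$ and a neighborhood $\mathcal U$ of $\nu$ with the following property.

(4.2) If $x,y\in\Sigma$, $\nu_{x,t}\in\mathcal U$ and $\|y-x\|\le2t$, then $\Sigma\cap S_{y,t/42}$ does not lie within distance $2\delta t$ of any hyperplane.

Let $t_j=7^{-j}$. There are nested countable Borel partitions $\mathcal Q_j$ of $\Sigma$ such that each $Q\in\mathcal Q_j$ contains a point $x_Q$ with

$$\Sigma\cap S_{x_Q,t_j/3}\subset Q\subset S_{x_Q,2t_j}$$

(Käenmäki *et al.* (2012), Theorem 2.1). Take $\eta$ from Lemma 2.4, and let $Z_j$ be the set of points satisfying (2.5) with $t=t_j$. Fix $\ell$ with $4\cdot7^{-\ell}<\delta$. Let $D_j$ be the union of the cells of $\mathcal Q_{j+\ell}$ which miss $Z_j$.

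Call $j$ *good* for $x$ if $\nu_{x,t}\in\mathcal U$ for some $t\in[t_j,7t_j)$. By recurrence, the good indices have positive lower density for almost all $x$.

Let $j$ be good for $x\in Q\in\mathcal Q_j$. By Lemma 2.4, $Z_j\cap S_{x_Q,t_j}$ lies within $\delta t_j$ of a hyperplane. By (4.2), some $x'\in\Sigma\cap S_{x_Q,t_j/6}$ is farther than $2\delta t_j$ from that hyperplane. The cell of $\mathcal Q_{j+\ell}$ containing $x'$ therefore lies in $Q\setminus Z_j$. By (3.1), $\nu(D_j\cap Q)\ge c\nu(Q)$, with $c$ independent of $j$ and $Q$.

Normalize $\nu$ on a cell of $\mathcal Q_0$. For $j$ in a fixed residue class modulo $\ell$, the variables $I_{D_j}-\nu(D_j\mid\mathcal Q_j)$ are bounded martingale differences, so their averages tend to zero almost everywhere. Hence $\{j:x\notin Z_j\}$ has positive lower density for almost all $x$.

For each such $j$, the monotone function $N(x,\cdot)$ drops by the factor $1-\eta$ between $t_j/\eta$ and $\eta t_j$. A fixed proportion of these intervals can be chosen disjoint. So $N(x,t)=O(t^{c(x)})$ as $t\to0$, for some $c(x)>0$, and

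$$u(x)=M(x,1)-\int_0^1N(x,t)\,dt/t>-\infty.\qquad∎$$

For an open ball $\Omega\subset\mathbb C^k$, let $\omega_\Omega$ be the supremum of the plurisubharmonic functions on $\Omega$ which are at most $1$ on $\Omega$ and at most $0$ on $\Sigma\cap\Omega$. Call $x\in\Sigma$ *regular* if $\omega_\Omega(z)\to0$ as $z\to x$, for some $\Omega\ni x$.

The set where $\omega_\Omega$ differs from its upper semicontinuous regularization is pluripolar (Bedford and Taylor (1982), Theorem 7.1). It is therefore contained in $\{u=-\infty\}$ for some $u$ as in Lemma 4.2 (Josefson (1978)). Thus almost all $(\nu)$ points are regular.

The next lemma passes from ball masses to the wave front set. Boman and Quinto (1987) used a similar passage for Radon transforms. Here the centers are confined to the unknown set $\Sigma$.

**LEMMA 4.3.** *If $x$ is regular and $y_0\in R^k\setminus\{x\}$, then $y_0-x\notin WF_{y_0}$.*

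PROOF. We use only regularity, (3.1) and (3.2), so we may translate and dilate to have $x=0$ and $\|y_0\|=1$. Let $\Omega$ be the ball in the definition of regularity, and write $z^2=z\cdot z$ for $z\in\mathbb C^k$. Let $\tau=a+i$ with $0<a<1/2$. For $w\in[1/2,2]$, define the entire function

$$U(z,w)=\int\exp\{-\lambda[(z-y)^2-w]^2-\lambda\tau(z-y)^2\}\,\nu(dy).$$

The constants up to (4.3) do not depend on $a$, $w$ or $\lambda$. For $z\in\Omega$, the real part of the exponent is at most $\lambda(C-\|y\|^4/2)$. Hence $|U|\le Ce^{C\lambda}$ on $\Omega$.

For $z\in\Sigma\cap\Omega$, put $\Phi(s)=\nu(S_{z,\sqrt s})$. Then

$$U(z,w)=\int_{[0,\infty)}e^{-\lambda[(s-w)^2+\tau s]}\,d\Phi(s).$$

By (3.2), there is $\beta\in(0,1/4)$ such that $\Phi'$ is holomorphic and uniformly bounded on $|s-w|\le\beta$. The range $|s-w|\ge\beta$ contributes $O(e^{-\lambda\beta^2})$. Replace the remaining segment by the path $s=w+p-iq$, where $|p|\le\beta$ and $q=\beta-|p|$. On this path,

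$$\operatorname{Re}[(s-w)^2+\tau s]\ge p^2-q^2+q\ge p^2+q^2\ge\beta^2/2 .$$

So $|U|\le Ce^{-\lambda\beta^2/2}$ on $\Sigma\cap\Omega$.

The two bounds give $\log|U|\le\log C-\lambda\beta^2/2+C\lambda\omega_\Omega$ on $\Omega$. Since $0$ is regular, there is $s_0>0$ such that

$$|U(z,w)|\le Ce^{-\lambda\beta^2/4}\qquad\text{for }\|z\|\le s_0. \tag{4.3}$$

Now let $a\le s_0/3$, $\|y_1-y_0\|<a$ and $\|\xi-2y_0\|<a$. Put

$$z=\frac{2ay_1+i(2y_1-\xi)}{2\tau},\qquad \chi(s)=\Big(\frac\lambda\pi\Big)^{1/2}\int_{1/2}^2e^{-\lambda(s-w)^2}dw .$$

Then $\|z\|\le3a$, and the integrand of $I_\tau(y_1,\xi)$ equals

$$e^{\lambda\tau(z^2-\|y_1\|^2)}\,e^{-\lambda\tau(z-y)^2}.$$

Split the integral by inserting $\chi(s)$ and $1-\chi(s)$, with $s=(z-y)^2$. By (4.3), the first part has modulus at most $C\lambda^{1/2}e^{18a^2\lambda-\lambda\beta^2/4}$.

For the second part, note that $|s-\|y\|^2|\le Ca(1+\|y\|)$ and $|1-\chi(s)|\le e^{\lambda(\operatorname{Im}s)^2}$. If $\|y-y_1\|\ge1/10$ and $a$ is small, the integrand has modulus at most

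$$\exp\{-\lambda a\|y-y_1\|^2+C\lambda a^2(1+\|y\|)^2\}\le\exp\{-\lambda a\|y-y_1\|^2/2\}.$$

If $\|y-y_1\|<1/10$ and $a$ is small, then $3/4<\operatorname{Re}s<3/2$, and so $|1-\chi(s)|\le e^{Ca^2\lambda-\lambda/16}$.

Fix $a$ small enough. Then $I_\tau$ decays exponentially in $\lambda$, uniformly near $(y_0,2y_0)$. It is also bounded uniformly in $\xi$ and $\lambda$, for $y_1$ near $y_0$.

Finally, write $\exp\{-\lambda(1/2-\tau)\|y-y_1\|^2\}$ as a Gaussian Fourier integral. Since $\operatorname{Re}(1/2-\tau)>0$, this gives

$$|I_{1/2}(y_1,\xi)|\le C\lambda^{k/2}\int_{R^k}e^{-c\lambda\|\zeta\|^2}|I_\tau(y_1,\xi+\zeta)|\,d\zeta .$$

So $I_{1/2}$ decays exponentially near $(y_0,2y_0)$. Lemma 2.3(a) and (b) complete the proof. ∎

PROOF OF THEOREM 3.3. Identify the linear span of $\Sigma=\operatorname{supp}\nu$ with $R^k$. If $k=0$ there is nothing to prove, so let $k\ge1$.

Let $\Sigma_j$ be the set of $y\in\Sigma$ for which $WF_y\cup\{0\}$ contains a $j$-dimensional subspace. These sets are closed, $\Sigma_0=\Sigma$ and $\Sigma_{k+1}=\emptyset$. Let $j$ be the largest index such that $\Sigma_j$ has nonempty interior relative to $\Sigma$.

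Suppose that $j=0$. By Lemma 2.3(b), $\nu$ has an analytic density near some point of $\Sigma$, and hence a positive continuous density on an open set. At points $y$ of this set, $\nu_{y,t}$ tends to normalized Lebesgue measure as $t\to0$. By recurrence, $\nu$ is that measure.

It remains to exclude $j\ge1$. The set $U_0=\operatorname{int}\Sigma_j\setminus\Sigma_{j+1}$ is nonempty and relatively open. Let $\mathcal G_0$ be the Grassmannian of $j$-dimensional subspaces. We choose nonempty bounded relatively open sets $U_l$ with $\bar U_l\subset U_{l-1}$, and closed sets $\mathcal G_l\subset\mathcal G_{l-1}$ of diameter at most $1/l$, such that

(4.4) for every $y\in U_l$, some $W_y\in\mathcal G_l$ is contained in $WF_y\cup\{0\}$.

To do so, cover $\mathcal G_{l-1}$ by finitely many small closed subsets. The corresponding closed sets of points $y$ cover $U_{l-1}$, so one of them has interior in $U_{l-1}$. Let $y_0\in\bigcap U_l$ and $\{W\}=\bigcap\mathcal G_l$. By closedness,

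$$W\setminus\{0\}\subset WF_{y_0}. \tag{4.5}$$

We claim that $\Sigma+W^\perp=\Sigma$. Let $y\in U_l$ be a point of $\Sigma$ nearest to some $p\notin\Sigma$. Then $p-y\in W_y$. Otherwise Lemma 2.3(b) and (c) would put $W_y+R(p-y)$ in $WF_y\cup\{0\}$, and so $y$ in $\Sigma_{j+1}$.

Where the Lipschitz function $p\mapsto\operatorname{dist}(p,\Sigma)$ is differentiable, its gradient is zero on $\Sigma$ and is $(p-y)/\|p-y\|$ off $\Sigma$. Hence, near each point of $U_l$, this function is $\gamma_l$-Lipschitz in the directions of $W^\perp$, where $\gamma_l\to0$. By recurrence, $\nu$ is a limit of magnifications of itself at some point of $U_l$. The same Lipschitz bound therefore holds on all of $R^k$. Letting $l\to\infty$ proves the claim.

Apply Lemma 4.2 to $u(z)=\log|(z-y_0)\cdot e|$, with $0\ne e\in W$. It gives $\nu(y_0+W^\perp)=0$, so there is a regular point outside $y_0+W^\perp$. By the claim, its translates along $W^\perp$ are also regular. One of them, say $x$, satisfies $y_0-x\in W\setminus\{0\}$. Now Lemma 4.3 contradicts (4.5). ∎

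PROOF OF THEOREM 3.2. Let $x$ be a doubling point at which Lemma 2.2 holds. By (2.4), $R(\cdot,t)$ lies between positive constants on $\mathcal C_x$. It is continuous at every $\nu$ which gives no mass to the spheres of radii $\alpha t$ and $rt$ about the origin.

By invariance and Fubini's theorem, $R(\cdot,1)$ is thus continuous almost everywhere with respect to any limit distribution $P$. Consequently, (a) holds if and only if $R(\nu,1)=\rho$ almost surely under every such $P$. Likewise, (b) holds if and only if $P(\mathcal F_\rho)=1$ for every such $P$. In particular, (b) implies (a).

Assume (a), so that $\rho>0$, and fix $P$. Put

$$\mathcal A=\{\nu\in\mathcal C_x:R(\nu,t)=\rho\text{ for all }t>0\}.$$

Invariance and left-continuity give $P(\mathcal A)=1$. The set $\mathcal A$ is closed, because a limit of its members satisfies the equation for all but countably many $t$, and hence for all $t$.

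By Lemma 2.2, almost every $(P)$ $\nu$ is recurrent and has $\nu_{y,1}\in\mathcal A$ for almost all $(\nu)$ $y$. By continuity in $y$, the latter holds for every $y\in\operatorname{supp}\nu$. Lemma 4.1 and Theorem 3.3 show that $\nu$ is $k$-flat, and then $\rho=R(\nu,1)=\rho^{(k)}$. Thus $P(\mathcal F_\rho)=1$. ∎

PROOF OF THEOREM 3.1. Outside a null set, Lemma 2.1(c) gives $0<\rho<\infty$. By Lemma 2.1(a) and the finiteness of $\mu$, the point $x$ is a doubling point. By Theorem 3.2, $J(\rho)$ is nonempty, and every limit distribution is carried by $\mathcal F_\rho$.

The function $g(\nu)=-\log\int\psi(ey)\,\nu(dy)$ is continuous on $\mathcal C_x$ and equals $k$ on $k$-flat measures. Put $\phi(h)=\int\psi((y-x)/h)\,\mu(dy)$, which is comparable to $\mu(S_{x,h})$. Since $g(\mu_{x,h})=\log\phi(h)-\log\phi(h/e)$,

$$T^{-1}\int_0^Tg(\mu_{x,e^{-u}})\,du=-T^{-1}\log\mu(S_{x,e^{-T}})+O(T^{-1}).$$

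Every limit point of the left side is an average of elements of $J(\rho)$. ∎

PROOF OF COROLLARY 3.2. Let $x$ be a doubling point, and define $F$, $A$, $B$ from $\mu$ with center $x$. Suppose that $F(h)\ge c(x)h^d$ for $h\le1$, and that $x$ is a Lebesgue point, with respect to $\mu$, of the conditional expectations of $Y$, $Y^2$ and $|Y|^p$. This excludes only a null set. For each of these three functions $g$, the dyadic decomposition used in (2.4) and dominated convergence give

$$\int K\Big(\frac{x-y}{h}\Big)|g(y)-g(x)|\,\mu(dy)=o(F(h)).$$

Hence the variables $(Y_i-m_h(x))K((x-X_i)/h)$ have mean zero, variance $(\sigma^2(x)+o(1))B(h)$ and $p$-th absolute moment $O(F(h))$. Also $nF(h)\to\infty$, so the denominator of $\hat m(x)$, divided by $nA(h)$, tends to one in probability. Liapunov's theorem, or Chebyshev's inequality if $\sigma^2(x)=0$, yields

$$\rho_{h(n)}^{-1/2}(x)\,T_n(x)\to N(0,\sigma^2(x))\quad\text{in distribution.} \tag{4.6}$$

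Part (a) now follows from Theorem 3.1.

In (b), $\rho_h(x)$ lies between positive constants. So, by (4.6), convergence of $T_n(x)$ in distribution implies convergence of $\rho_{h(n)}(x)$. Since $\varepsilon=0$, the functions $\log A$ and $\log B$ are Lipschitz in $\log h$, as in (4.1), while $F$ is monotone. Every small $h$ lies between two terms of the bandwidth sequence whose ratio tends to one. Hence $\rho_h(x)$ converges as $h\to0$, contrary to the assumption. ∎

## References

Bedford, E. and Taylor, B. A. (1982). A new capacity for plurisubharmonic functions, *Acta Math.*, **149**, 1–40.

Boman, J. and Quinto, E. T. (1987). Support theorems for real-analytic Radon transforms, *Duke Math. J.*, **55**, 943–948.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates, *Ann. Statist.*, **9**, 1310–1319.

Dos Santos Ferreira, D., Kenig, C. E., Sjöstrand, J. and Uhlmann, G. (2009). On the linearized local Calderón problem, *Math. Res. Lett.*, **16**, 955–970.

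Ferraty, F., Mas, A. and Vieu, P. (2007). Nonparametric regression on functional data: inference and practical aspects, *Aust. N. Z. J. Stat.*, **49**, 267–286.

Greblicki, W., Krzyżak, A. and Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate, *Ann. Statist.*, **12**, 1570–1575.

Hochman, M. (2010). Dynamics on fractals and fractal distributions, arXiv:1008.3731.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, Berlin.

Jaye, B., Nazarov, F. and Tolsa, X. (2018). The measures with an associated square function operator bounded in $L^2$, *Adv. Math.*, **339**, 60–112.

Josefson, B. (1978). On the equivalence between locally polar and globally polar sets for plurisubharmonic functions on $\mathbb C^n$, *Ark. Mat.*, **16**, 109–115.

Käenmäki, A., Rajala, T. and Suomala, V. (2012). Existence of doubling measures via generalised nested cubes, *Proc. Amer. Math. Soc.*, **140**, 3275–3281.

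Käenmäki, A., Sahlsten, T. and Shmerkin, P. (2015). Structure of distributions generated by the scenery flow, *J. London Math. Soc.*, **91**, 464–494.

Kirchheim, B. and Preiss, D. (2002). Uniformly distributed measures in Euclidean spaces, *Math. Scand.*, **90**, 152–160.

Logunov, A. (2018). Nodal sets of Laplace eigenfunctions: polynomial upper estimates of the Hausdorff measure, *Ann. of Math.*, **187**, 221–239.

Marstrand, J. M. (1964). The $(\varphi,s)$ regular subsets of $n$-space, *Trans. Amer. Math. Soc.*, **113**, 369–392.

Nadaraya, E. A. (1964). On estimating regression, *Theory Probab. Appl.*, **9**, 141–142.

Nussbaum, R. D. (1973). Periodic solutions of analytic functional differential equations are analytic, *Michigan Math. J.*, **20**, 249–255.

Pawlak, M. (1991). On the almost everywhere properties of the kernel regression estimate, *Ann. Inst. Statist. Math.*, **43**, 311–326.

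Preiss, D. (1987). Geometry of measures in $R^n$: distribution, rectifiability, and densities, *Ann. of Math.*, **125**, 537–643.

Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750.

Sjöstrand, J. (1982). Singularités analytiques microlocales, *Astérisque*, **95**, 1–166.

Tolsa, X. and Toro, T. (2015). Rectifiability via a square function and Preiss' theorem, *Int. Math. Res. Not.*, **2015**, 4638–4662.

Watson, G. S. (1964). Smooth regression analysis, *Sankhyā Ser. A*, **26**, 359–372.

Wheeden, R. L. and Zygmund, A. (1977). *Measure and Integral*, Dekker, New York.
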